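# Optimal Mixing of Glauber Dynamics: Entropy Tensorization via Counting Connected Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Chen, Liu, and Vigoda (2021) that spectral independence and bounded marginals imply $O(n\log n)$ mixing of the Glauber dynamics on graphs of bounded degree. Earlier proofs factorize entropy over a random block of linear size and then show that the block shatters into small components. We replace both stages by one deterministic induction, in which each vertex is weighted by the number of connected sets of a fixed size that contain it. The proof allows hard constraints and any number of spins. For a totally-connected, $b$-marginally bounded, $\eta$-spectrally independent Gibbs distribution on a graph of maximum degree $\Delta$, it gives approximate tensorization of entropy with constant $(9\Delta/b^2)^{\lceil 2\eta/b\rceil}$ for every $n$.

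**Key words.** Glauber dynamics, spectral independence, approximate tensorization, modified log-Sobolev inequality

**AMS subject classifications.** 60J10, 68Q87, 68W20

## 1. Introduction

This paper gives an elementary proof that spectral independence implies optimal mixing of the Glauber dynamics on bounded-degree graphs.

Spectral independence was introduced by Anari, Liu, and Oveis Gharan [ALO20] and extended to more than two spins in [CGSV21, FGYZ21]. Chen, Liu, and Vigoda [CLV21] showed that, together with a lower bound on marginals, it gives mixing time $O(n\log n)$. This order is optimal [HS07]. Their applications to the hard-core model, the Ising model, colorings, and matchings come from checking the hypotheses of this one theorem.

The proofs of the theorem known to us have two global stages.

1. A two-vertex entropy estimate is iterated to factorize entropy over a random block of linear size. In [CLV21] this uses a local-to-global theorem for simplicial complexes. Blanca et al. [BCC+22] removed the complexes and proved approximate subadditivity of entropy, also called entropic independence [AJK+22].
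2. A percolation estimate shows that the random block shatters. An exponential bound for each component is then summed against the tail of the component size.

See [CSV23] for an exposition. The shortest version of the first stage that we know is due to Guo and Pan [GP26, Lemma 2.2]. They prove subadditivity by induction, and then derive a differential inequality in the density of the random block; see also Halldórsson and Trehan [HT26, Lemma 1]. Guo and Pan go on to prove a stronger, degree-free theorem by a longer argument, which we do not recover.

Our proof keeps only the two local estimates, one for pairs of vertices and one for small sets, and joins them by a single induction. It needs no subadditivity of entropy, no block factorization, no random subset, and no percolation estimate. The small-set bound is applied only to sets of at most $\lceil 2\eta/b\rceil$ vertices. The one result we quote without proof is Pinsker's inequality.

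The closest argument to our induction is that of Boban et al. [BCF+26, Section 4.2], who prove a Poincaré inequality for list colorings by deleting vertices and tracking degree-dependent weights. Their weights rely on a model-specific spectral independence bound, which is close to that of a product measure at vertices of small degree. No such bound is available here, so we use weights that count connected sets. To our knowledge this step (Lemma 2.3) is new. The local estimates are variants of known ones and are credited after Lemma 2.2.

### 1.1. Result for General Spin Systems

Let $G=(V,E)$ be a graph with $n$ vertices and let $q\ge2$. A symmetric matrix $A\in\mathbb R_{\ge0}^{q\times q}$ and a vector $h\in\mathbb R_{>0}^q$ define the *Gibbs distribution*
$$
\mu(\sigma)\propto\prod_{\{u,v\}\in E}A(\sigma_u,\sigma_v)\prod_{v\in V}h(\sigma_v),\qquad \sigma\in[q]^V .
$$
Let $\Omega$ be its support. For nonempty $U\subseteq V$, a *pinning* outside $U$ is a configuration $\tau$ on $V\setminus U$ of positive probability. We write $\mu_U^\tau$ for the law of $\sigma_U$ given $\tau$. The following hypotheses are those of [CLV21], and each is required for all $U$ and $\tau$.

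**Definition 1.1 (Total Connectivity).** $\mu$ is *totally-connected* if any two configurations in the support of $\mu_U^\tau$ are joined by a path in that support which changes one spin at a time.

**Definition 1.2 (Bounded Marginals).** $\mu$ is *$b$-marginally bounded* if every nonzero probability $\mu_U^\tau(\sigma_v=i)$ is at least $b$.

**Definition 1.3 (Spectral Independence).** Put $\pi=\mu_U^\tau$. The *influence matrix* $\Psi$ is indexed by the pairs $(v,i)$ with $v\in U$ and $\pi(\sigma_v=i)>0$. Its entries are
$$
\Psi\big((u,i),(v,j)\big)=\pi(\sigma_v=j\mid\sigma_u=i)-\pi(\sigma_v=j)
$$
for $u\ne v$, and zero for $u=v$. We call $\mu$ *$\eta$-spectrally independent* if the largest eigenvalue of $\Psi$ is at most $\eta$.

A step of the *Glauber dynamics* $P$ resamples the spin of a uniformly chosen vertex from its conditional law given all other spins. The mixing time $T_{\rm mix}(P,\varepsilon)$ is the least $t$ with $\|P^t(\sigma,\cdot)-\mu\|_{\rm TV}\le\varepsilon$ for all $\sigma\in\Omega$. The modified log-Sobolev inequality is recalled in Section 3.1. We write $\log_+x=\max\{\log x,0\}$.

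**Theorem 1.4.** *Let $\Delta\ge3$ and $b,\eta>0$. Let $\mu$ be a totally-connected, $b$-marginally bounded, $\eta$-spectrally independent Gibbs distribution on an $n$-vertex graph of maximum degree at most $\Delta$. Set*
$$
C_1=\left(\frac{9\Delta}{b^2}\right)^{\lceil 2\eta/b\rceil}.
$$
*Then the Glauber dynamics satisfies the modified log-Sobolev inequality with constant $\frac1{C_1n}$, and for $\varepsilon\in(0,1)$,*
$$
T_{\rm mix}(P,\varepsilon)\le\left\lceil C_1n\,\log_+\frac{n\log(1/b)}{2\varepsilon^2}\right\rceil .
$$

**Remark 1.5.** We have $C_1\le(\Delta/b)^{6\eta/b+3}$. So Theorem 1.4 contains the main theorem of [CLV21], where $C_1=(\Delta/b)^{O(\eta/b^2+1)}$, and it matches the improved exponent $O(\eta/b+1)$ of [BCC+22]. For $b\le1/2$, our $C_1$ is also smaller than the explicit constant
$$
\frac{18\log(1/b)}{b^4}\left(\frac{24\Delta}{b^2}\right)^{4\eta/b^2+1}
$$
given in [CLV21] for large $n$. For $b>1/2$, the distribution $\mu$ is a point mass.

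## 2. Proof Outline

We state two lemmas and deduce Theorem 1.4 from them. Throughout, $S+v$ and $S-v$ stand for $S\cup\{v\}$ and $S\setminus\{v\}$.

### 2.1. Approximate Tensorization and One-Site Divergences

For a distribution $\pi$ and a function $f\ge0$, let $\operatorname{Ent}_\pi f=\pi(f\log f)-\pi(f)\log\pi(f)$. We omit the subscript when $\pi=\mu$. We write $\operatorname{Ent}_vf$ for the entropy of $f$ under the conditional law of $\sigma_v$ given the other spins.

**Definition 2.1 (Approximate Tensorization).** $\mu$ satisfies *approximate tensorization of entropy* with constant $C$ if, for all $f:\Omega\to\mathbb R_{\ge0}$,
$$
\operatorname{Ent}f\le C\sum_{v\in V}\mu[\operatorname{Ent}_vf].
$$

By continuity and homogeneity it suffices to treat $f>0$ with $\mu(f)=1$. Fix such an $f$ and let $\nu=f\mu$. For $S\subseteq V$ put
$$
f_S=\mu(f\mid\sigma_S),\qquad H(S)=\operatorname{Ent}f_S .
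$$
Thus $H(\emptyset)=0$ and $H(V)=\operatorname{Ent}f$. For $v\in U\subseteq V$ and $\Lambda=V\setminus U$, define
$$
d_U(v)=H(\Lambda+v)-H(\Lambda),\qquad D(U)=\sum_{v\in U}d_U(v).
$$
By the chain rule (Fact 3.1), $d_U(v)\ge0$ is the average relative entropy between the laws of $\sigma_v$ under $\nu$ and under $\mu$, once the spins outside $U$ are revealed. For a single vertex we abbreviate
$$
D(v):=D(\{v\})=H(V)-H(V-v)=\mu[\operatorname{Ent}_vf].
$$

The hypotheses of Theorem 1.4 enter through three inequalities for $D$.

**Lemma 2.2.** *Let $\mu$ be as in Theorem 1.4, and set $r=\lceil2\eta/b\rceil$ and $B=\frac12r^2b^{-2r}$. Then for every nonempty $U\subseteq V$:*

- **(a)** $\ \big(|U|-1-\tfrac r2\big)\,D(U)\le\sum_{u\in U}D(U-u)$.
- **(b)** *If $U$ is the disjoint union of sets $U_1,U_2$ with no edge between them, then $D(U)\le D(U_1)+D(U_2)$.*
- **(c)** *If $|U|\le r$, then $D(U)\le B\sum_{v\in U}D(v)$.*

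Part (a) is the two-vertex estimate. It originates in [CGM21] and was adapted to spectral independence in [CLV21] and [BCC+22, Lemma 5.4]. We prove it as in [GP26, Lemma 2.2]. Part (b) is the usual consequence of conditional independence. Part (c) plays the role of [CLV21, Lemma 4.2], and its proof is an $\ell^1$ variant of the shortest-path argument in [GP26, Lemma 5.1].

### 2.2. Counting Connected Sets

The second lemma is purely combinatorial.

**Lemma 2.3.** *Let $G=(V,E)$ have maximum degree at most $\Delta$, let $r\ge1$ be an integer, and let $B\ge0$. If a function $D:2^V\to\mathbb R_{\ge0}$ satisfies* (a), (b), (c) *for every nonempty $U\subseteq V$, then for every such $U$,*
$$
D(U)\le B\big(1+(4\Delta)^r\big)\sum_{v\in U}D(v).
$$

To see the idea, try to prove $D(U)\le C\sum_{v\in U}D(v)$ by induction using (a). Each $v$ is counted $|U|-1$ times on the right, while the coefficient on the left is only $|U|-1-r/2$. So the constant $C$ grows at every step.

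To stop this growth, we give $v$ a weight that decreases as other vertices are deleted. A set consisting of $v$ and $r$ other vertices is destroyed by exactly $r$ of the deletions $u\ne v$, which outweighs the loss of $r/2$. We count only *connected* sets of this kind. Then the weight is bounded in terms of $\Delta$ and $r$, and there is a set to count whenever neither (b) nor (c) applies.

### 2.3. Wrapping up

**Theorem 2.4.** *Under the hypotheses of Theorem 1.4, $\mu$ satisfies approximate tensorization of entropy with constant $C_1$.*

*Proof.* Since $r\le(3/2)^r$, we have
$$
B\big(1+(4\Delta)^r\big)\le r^2(4\Delta/b^2)^r\le C_1 .
$$
Lemmas 2.2 and 2.3 therefore give $\sum_{v\in U}d_U(v)\le C_1\sum_{v\in U}D(v)$. Hence every nonempty $U$ contains a vertex $v$ with $d_U(v)\le C_1D(v)$.

Start from $U=V$ and repeatedly remove such a vertex. This lists $V$ as $v_1,\dots,v_n$ so that
$$
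H(\{v_1,\dots,v_k\})-H(\{v_1,\dots,v_{k-1}\})\le C_1D(v_k),\qquad 1\le k\le n .
$$
Summing over $k$ gives $\operatorname{Ent}f\le C_1\sum_v\mu[\operatorname{Ent}_vf]$. ∎

Theorem 1.4 follows from Theorem 2.4 and the standard Fact 3.2 below.

### 2.4. Outline of Paper

Section 3 records standard facts about entropy. Section 4 proves Lemma 2.3 and Section 5 proves Lemma 2.2. Section 6 lists two questions.

## 3. Preliminaries

We use *Pinsker's inequality* [CT06, Lemma 11.6.1] in the following form. If $g\ge0$ and $g'>0$ satisfy $\pi(g)=\pi(g')=1$, then
$$
\big(\pi|g-g'|\big)^2\le2\,\pi\Big(g\log\frac g{g'}\Big). \tag{3.1}
$$
Also, revealing spins one at a time shows that if $\mu$ is $b$-marginally bounded, then
$$
\mu_U^\tau(x)\ge b^{|U|}\quad\text{for every }x\text{ in the support of }\mu_U^\tau. \tag{3.2}
$$

The following notation is used in Section 5. Fix a nonempty $U\subseteq V$ and let $\Lambda=V\setminus U$. Draw a pinning $\tau$ from the marginal of $\nu$ on $\Lambda$, and let $\mathbb E$ denote expectation over $\tau$. Put
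$$
\pi=\mu_U^\tau,\qquad g=f/f_\Lambda,\qquad g_S=\pi(g\mid\sigma_S)=f_{\Lambda\cup S}/f_\Lambda\quad(S\subseteq U),
$$
where all functions are evaluated with $\sigma_\Lambda=\tau$. Then $\pi(g_S)=1$, and $g\pi$ is the law of $\sigma_U$ under $\nu$ given $\tau$. The tower property gives
$$
\operatorname{Ent}_\pi g_S=\pi(g_T\log g_S)\qquad\text{for }S\subseteq T\subseteq U. \tag{3.3}
$$

**Fact 3.1 (Chain Rule).** *For $S\subseteq U$ we have $\mathbb E[\operatorname{Ent}_\pi g_S]=H(\Lambda\cup S)-H(\Lambda)$. In particular, $H$ is increasing.*

*Proof.* By (3.3) with $T=U$, the left side equals $\nu(\log f_{\Lambda\cup S})-\nu(\log f_\Lambda)$. The tower property also gives $\nu(\log f_W)=\mu(f_W\log f_W)=H(W)$ for every $W\subseteq V$. ∎

### 3.1. Implications of Approximate Tensorization

The Dirichlet form of the Glauber dynamics is
$$
\mathcal E(f,f')=\frac1n\sum_{v\in V}\mu[\operatorname{Cov}_v(f,f')],
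$$
where $\operatorname{Cov}_v$ is covariance given the spins off $v$. The *modified log-Sobolev inequality* with constant $\rho_0$ states that $\rho_0\operatorname{Ent}f\le\mathcal E(f,\log f)$ for all $f>0$. The next fact is well known (see [CMT15, CLV21]).

**Fact 3.2.** *If $\mu$ is $b$-marginally bounded and satisfies approximate tensorization of entropy with constant $C_1$, then both conclusions of Theorem 1.4 hold.*

*Proof.* Jensen's inequality for the logarithm gives $\operatorname{Ent}_vf\le\operatorname{Cov}_v(f,\log f)$. Hence $\operatorname{Ent}f\le C_1n\,\mathcal E(f,\log f)$.

If the law of the chain has density $f$ with respect to $\mu$, then one step later it has density $Pf=\frac1n\sum_vf_{V-v}$. By convexity,
$$
\operatorname{Ent}(Pf)\le\frac1n\sum_v\operatorname{Ent}f_{V-v}=\operatorname{Ent}f-\frac1n\sum_v\mu[\operatorname{Ent}_vf]\le\Big(1-\frac1{C_1n}\Big)\operatorname{Ent}f .
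$$
By (3.2), the density of a point mass has entropy at most $n\log(1/b)$. Now (3.1) gives
$$
2\,\|P^t(\sigma,\cdot)-\mu\|_{\rm TV}^2\le e^{-t/(C_1n)}\,n\log(1/b),
$$
and the mixing time bound follows. ∎

## 4. The Global Bound via Counting Connected Sets

For $v\in U\subseteq V$, let $N_v(U)$ be the number of sets $W$ such that
$$
v\in W\subseteq U,\qquad |W|=r+1,\qquad G[W]\text{ is connected}.
$$
This number is increasing in $U$, and it obeys the standard bound $N_v(U)\le(4\Delta)^r$. Indeed, $W$ is determined by a depth-first traversal from $v$ of a spanning tree of $G[W]$. The traversal has $r$ forward steps, with at most $\Delta$ choices each, and $r$ backward steps, which are forced. There are at most $4^r$ ways to interleave them.

*Proof of Lemma 2.3.* It suffices to show that
$$
D(U)\le B\sum_{v\in U}\big(1+N_v(U)\big)D(v) \tag{4.1}
$$
for all nonempty $U$. We use induction on $m=|U|$.

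If $m\le r$, then (4.1) follows from (c).

If $G[U]$ is disconnected, split $U$ into two nonempty parts with no edge between them. Then (4.1) follows from (b), the induction hypothesis, and the monotonicity of $N_v$.

It remains to treat connected $G[U]$ with $m\ge r+1$. Here $N_v(U)\ge1$ for every $v\in U$, since a connected set can be grown from $v$ one vertex at a time. Each set counted by $N_v(U)$ avoids exactly $m-1-r$ vertices of $U$. Therefore
$$
\sum_{u\in U-v}\big(1+N_v(U-u)\big)=(m-1)+(m-1-r)N_v(U)\le\Big(m-1-\frac r2\Big)\big(1+N_v(U)\big),
$$
because the right side exceeds the middle expression by $\frac r2(N_v(U)-1)\ge0$. Combining this with (a) and the induction hypothesis, we get
$$
\begin{aligned}
\Big(m-1-\frac r2\Big)D(U)\le\sum_{u\in U}D(U-u)
&\le B\sum_{v\in U}D(v)\sum_{u\in U-v}\big(1+N_v(U-u)\big)\\
&\le\Big(m-1-\frac r2\Big)B\sum_{v\in U}\big(1+N_v(U)\big)D(v).
\end{aligned}
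$$
Dividing by $m-1-r/2\ge r/2>0$ gives (4.1). ∎

## 5. The Local Inequalities

We now prove Lemma 2.2. Fix $U$, let $m=|U|$, and use the notation $\Lambda,\pi,g,\mathbb E$ of Section 3.

### 5.1. Revealing More Spins: Parts (a) and (b)

Let $v\in U$ and $W\subseteq U-v$. By (3.3) and the inequality $x\log(x/y)\ge x-y$,
$$
\begin{aligned}
\operatorname{Ent}_\pi g_{W+v}-\operatorname{Ent}_\pi g_W-\operatorname{Ent}_\pi g_v
&=\pi\Big(g_{W+v}\log\frac{g_{W+v}}{g_Wg_v}\Big)\\
&\ge1-\pi(g_Wg_v)=-\operatorname{Cov}_\pi(g_W,g_v).
\end{aligned}
$$
Averaging over $\tau$ with Fact 3.1 gives
$$
d_{U\setminus W}(v)\ \ge\ d_U(v)-\mathbb E\big[\operatorname{Cov}_\pi(g_W,g_v)\big]. \tag{5.1}
$$
Parts (a) and (b) both come from this inequality.

*Proof of* (a). Give the index $(u,i)$ the weight $\pi(\sigma_u=i)$. For $u\neq v$,
$$
\pi(\sigma_u=i)\,\Psi\big((u,i),(v,j)\big)=\operatorname{Cov}_\pi\big(\mathbf 1_{\sigma_u=i},\mathbf 1_{\sigma_v=j}\big),
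$$
so $\Psi$ is self-adjoint in the weighted inner product. Apply the Rayleigh bound to the vector with entries $g_v(i)-1$. Summing over ordered pairs in $U$, we obtain
$$
\sum_{u\ne v}\operatorname{Cov}_\pi(g_u,g_v)\le\eta\sum_{v\in U}\operatorname{Var}_\pi g_v .
$$

Since $g_v-1$ has mean zero, its positive and negative parts each have mean $\frac12\pi|g_v-1|$. Every feasible spin has probability at least $b$, so $\max|g_v-1|\le\frac1{2b}\pi|g_v-1|$. By (3.1),
$$
\operatorname{Var}_\pi g_v\le\frac1{2b}\big(\pi|g_v-1|\big)^2\le\frac1b\operatorname{Ent}_\pi g_v . \tag{5.2}
$$

Now take $W=\{u\}$ in (5.1) and sum over ordered pairs $u\ne v$. Since $\mathbb E[\operatorname{Ent}_\pi g_v]=d_U(v)$, we get
$$
\sum_{u\in U}D(U-u)\ge(m-1)D(U)-\frac\eta bD(U)\ge\Big(m-1-\frac r2\Big)D(U).\qquad∎
$$

*Proof of* (b). Once $\tau$ is fixed, the Gibbs weight is a function of $\sigma_{U_1}$ times a function of $\sigma_{U_2}$. So $\sigma_{U_1}$ and $\sigma_{U_2}$ are independent under $\pi$. For $v\in U_1$ and $W=U_2$, the covariance in (5.1) vanishes, and $d_U(v)\le d_{U_1}(v)$. Likewise $d_U(v)\le d_{U_2}(v)$ for $v\in U_2$. Summing over $v$ gives (b). ∎

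### 5.2. Small Sets: Part (c)

*Proof of* (c). By total connectivity, the support of $\pi$ contains a path of single-spin changes from a maximizer of $g$ to a minimizer. Take a shortest one. If a step $x\to y$ changes the spin at $v$, then $g_{U-v}(x)=g_{U-v}(y)$, and hence
$$
g(x)-g(y)\le|g-g_{U-v}|(x)+|g-g_{U-v}|(y).
$$
A shortest path never repeats a configuration, and never changes the same vertex in two consecutive steps. So each pair $(x,v)$ occurs at most once when we add these inequalities along the path. With (3.2), this gives
$$
\max g-\min g\le\sum_{v\in U}\ \sum_{x:\,\pi(x)>0}|g-g_{U-v}|(x)\le b^{-m}\sum_{v\in U}\pi|g-g_{U-v}| .
$$

Since $\log x\le x-1$, we have $\operatorname{Ent}_\pi g\le\operatorname{Var}_\pi g\le\frac14(\max g-\min g)^2$. Cauchy–Schwarz, (3.1), and (3.3) now yield
$$
\operatorname{Ent}_\pi g\le\frac m{4b^{2m}}\sum_{v\in U}\big(\pi|g-g_{U-v}|\big)^2\le\frac m{2b^{2m}}\sum_{v\in U}\big(\operatorname{Ent}_\pi g-\operatorname{Ent}_\pi g_{U-v}\big).
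$$
Averaging over $\tau$ with Fact 3.1, we find
$$
H(V)-H(\Lambda)\le\frac m{2b^{2m}}\sum_{v\in U}D(v).
$$
Finally, $H$ is increasing, so $D(U)\le m\,(H(V)-H(\Lambda))$. For $m\le r$ we have $\frac12m^2b^{-2m}\le B$, which proves (c). ∎

This completes the proofs of Lemma 2.2 and Theorem 1.4.

## 6. Open Problems

- The factor $1/b$ enters the exponent of $C_1$ only through (5.2). Does Theorem 1.4 hold with $C_1=(\Delta/b)^{O(\eta+1)}$?
- Can a weighted count of connected sets, with edges weighted by interaction strength, give a comparably short proof of the degree-free bound of [GP26]?
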